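# Observation models and the integrality gap in image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Image segmentation with a Potts prior has a standard linear programming relaxation. In minimization form, with nonnegative costs, its integrality gap is at most 2, and the gap approaches 2 when there are many classes. We ask which observation models prevent this. Suppose that the data costs are restricted by prescribing the family to which their sublevel sets belong. On grids and planar graphs, the gap stays bounded away from 2 if and only if the Helly number of this family stays bounded. In particular, ordered classes with unimodal likelihoods give a planar gap of at most $2-\varepsilon$, for a very small constant $\varepsilon>0$ independent of the number of classes. On arbitrary graphs, with weighted edges and weighted least squares costs, the gap stays bounded away from 2 if and only if the class means do not contain arbitrarily deep binary hierarchies of separated sets. For equally spaced means it tends to 2.

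*Keywords:* Integer programming, image analysis, integrality gap, Helly number.

## 1 Introduction

A common way to segment a noisy image is to assign classes to the pixels so as to minimize a sum of two terms. The first measures the fit to the observations, and the second charges for neighbors in different classes. With three or more classes this is a hard integer program, and many methods rely on its linear programming (LP) relaxation.

Dahl, Storvik and Fadnes [6] solved the relaxation by Lagrangian techniques and obtained integral optima in all their tests. Since the polytope has many fractional vertices, they looked for the cause in the objective function. They suggested that special observation densities might make the relaxation exact, and named an ordering of the classes as a candidate.

Kleinberg and Tardos [12] showed that the integrality gap is at most 2, and that it can be $2-2/\kappa$ with $\kappa$ classes. Expansion moves also achieve the factor 2 [2]. Smaller constants are known for multiway cut, where each node is either fixed to a class or indifferent to all classes [5, 3, 17]. Exactness and near-exactness have been proved under stability assumptions on the whole instance [14, 13]. To our knowledge, no bound below 2 that is uniform in $\kappa$ was known for ordered classes or least squares costs, even on grids.

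Ordering cannot give exactness for all instances and edge weights. Multiway cut is a special case of ordered costs, and it has a gap on planar graphs [5]. We therefore study a quantitative form of the question in [6]: *which observation models keep the gap away from 2, however many classes there are?*

For grids, and for planar graphs with edge weights, we answer this for every restriction on the sublevel sets of the data costs. If the permitted sets have Helly number $h\ge2$, the gap lies between $2-2/h$ and $2-h^{-O(h)}$. The upper bound holds whenever the graph excludes a fixed minor. Ordered classes with unimodal likelihoods have Helly number at most 2, so ordering does improve the worst case of the relaxation.

For arbitrary weighted graphs we answer the question for weighted least squares costs. The deciding quantity is the depth of a binary hierarchy among the class means, and equally spaced means make it unbounded. It follows that, with edge weights allowed, ordering helps on a family of graphs exactly when the family excludes a minor.

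Section 2 sets up the relaxation and Section 3 introduces the Helly property. The planar characterization is proved in Section 4 and applied to two special cases in Section 5. Section 6 treats general graphs.

## 2 The segmentation problem and its relaxation

Let $G=(V,E)$ be the image graph, with edge weights $\beta_e\ge0$, and let $K=\{1,\dots,\kappa\}$ be the set of classes. Each pixel $v$ has a *data cost* $\theta_v:K\to[0,\infty)$. The problem is

$$
\text{(IP)}\qquad \min_{\mathbf c\in K^V}\ \sum_{v\in V}\theta_v(c_v)+\sum_{e=[u,v]\in E}\beta_e\,I(c_u\ne c_v).
$$

In the statistical model of [6], $G$ is a rectangular grid and $\beta_e=\beta$. With equally probable classes, $\theta_v(k)$ is $-\log f(z_v|k)$ plus a constant depending on $v$, where $z_v$ is the observation.

For probability vectors $x,x'$ on $K$, put

$$
\delta(x,x')=\tfrac12\|x-x'\|_1=\sum_k(x_k-x'_k)^+ .
$$

We write $x(L)=\sum_{k\in L}x_k$. A *fractional labeling* $\mathbf x$ gives each pixel a probability vector $x_v$, and we put $\delta_e=\delta(x_u,x_v)$ for $e=[u,v]$. The relaxation is

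$$
\text{(LP)}\qquad \min_{\mathbf x}\ \sum_{v\in V}\theta_v\cdot x_v+\sum_{e\in E}\beta_e\delta_e .
$$

Since $\sum_k\min\{x_{u,k},x_{v,k}\}=1-\delta_e$, this is model (LP1) of [6] in minimization form. The *gap* of a family of instances is the least $\gamma$ such that the optimal values satisfy $v(\mathrm{IP})\le\gamma\,v(\mathrm{LP})$ throughout the family.

We shall use the rounding of [12] in continuous time. Take a Poisson process of unit intensity on $[0,\infty)\times K\times(0,1)$. Each point has a *time*, a *class* $k$ and a *level* $y$. It *covers* pixel $v$ if $y<x_{v,k}$.

Points covering a given pixel arrive at rate 1. Points covering $v$ but not $u$ arrive at rate $\delta(x_u,x_v)$. Give each pixel the class of the first point that covers it. Then

$$
\mathbb E\,\theta_v(c_v)=\theta_v\cdot x_v,\qquad \Pr(c_u\ne c_v)\le\frac{2\delta_e}{1+\delta_e}\le 2\delta_e. \tag{1}
$$

Hence every gap is at most 2.

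## 3 Observation models and the Helly property

An observation model determines its *likelihood regions*, the nonempty sets of the form $\{k:f(z|k)\ge\eta\}$. These are the sublevel sets of the data costs, whichever additive constants are used.

Let $\mathcal L$ be a family of nonempty subsets of $K$, with $K\in\mathcal L$. An *$\mathcal L$-instance* is an instance in which every nonempty sublevel set of every $\theta_v$ belongs to $\mathcal L$.

The *Helly number* of $\mathcal L$ is the least $h\ge1$ such that every subfamily with empty intersection contains at most $h$ sets whose intersection is already empty. Thus, when no class is plausible for a collection of observations, at most $h$ of them suffice to show it.

The upper bound needs only an approximate version. An instance has the *$(h,a)$-Helly property*, where $a\ge1$, if the following holds for all $U\subseteq V$ and all numbers $\eta_v$. Whenever any $h$ or fewer of the sets

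$$
\{k:\theta_v(k)\le\eta_v\},\qquad v\in U,
$$

have a common class, some class $k$ satisfies $\theta_v(k)\le a\eta_v$ for all $v\in U$. If $\mathcal L$ has Helly number at most $h$, every $\mathcal L$-instance has the $(h,1)$-Helly property.

**Lemma 3.1** *Assume the $(h,a)$-Helly property. Let $U\subseteq V$ be nonempty, with $\delta(x_u,x_v)\le1/(4h)$ for all $u,v\in U$. Then some class $k$ satisfies*

$$
\theta_v(k)\le 2ah\,\theta_v\cdot x_v\qquad\text{for all }v\in U.
$$

**Proof.** Put $L_v=\{k:\theta_v(k)\le2h\,\theta_v\cdot x_v\}$. Markov's inequality gives $x_v(K\setminus L_v)\le1/(2h)$. This also holds when $\theta_v\cdot x_v=0$. Fix $u\in U$. Then $x_u(K\setminus L_v)\le3/(4h)$ for every $v\in U$, so any $h$ of the sets $L_v$ have a common class. Now apply the Helly property. □

## 4 The gap on planar image graphs

Let $\mathcal G_t$ be the family of graphs with no complete minor on $t$ nodes. Planar graphs belong to $\mathcal G_5$. The main result is the following.

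**Theorem 4.1** *There is an absolute constant $b$ with the following property. Let $\mathcal L$ have Helly number $h\ge2$. Let $\gamma_{\rm grid}$ be the gap of the $\mathcal L$-instances on rectangular grids with a common edge weight. Let $\gamma_{\rm planar}$ be their gap on planar graphs with arbitrary edge weights. Then*

$$
2-\frac2h\ \le\ \gamma_{\rm grid}\ \le\ \gamma_{\rm planar}\ \le\ 2-h^{-bh}.
$$

The upper bound is a consequence of a rounding theorem.

**Theorem 4.2** *For every $t\ge5$ there is a constant $b\ge1$ such that the following holds. Suppose that $G\in\mathcal G_t$ and that the instance has the $(h,a)$-Helly property, with $h\ge2$. Then every fractional labeling can be rounded to a random labeling satisfying*

$$
\mathbb E\,\theta_v(c_v)\le\tfrac32\,\theta_v\cdot x_v,\qquad
\Pr(c_u\ne c_v)\le\bigl(2-(ah)^{-bh}\bigr)\delta_e
$$

*for all $v\in V$ and all $e=[u,v]\in E$.*

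### 4.1 The lower bound

We adapt the example of [12] to the grid.

**Proof of the lower bound in Theorem 4.1.** By the definition of $h$, there are sets $L_1,\dots,L_h\in\mathcal L$ with empty intersection such that any $h-1$ of them intersect. Choose $k_j\in\bigcap_{i\ne j}L_i$. These classes are distinct, since $k_j\notin L_j$.

Take a grid with $2m$ rows and $2m+h-1$ columns. For $i=1,\dots,h-1$, give type $i$ to the top $m$ pixels of column $m+i$. All other pixels have type $h$. A pixel of type $i$ has cost 0 on $L_i$ and cost $2m\beta$ elsewhere.

The grid consists of $m$ disjoint concentric rectangular cycles, and each of them contains every type. A labeling with zero data cost is nonconstant on each cycle, so it cuts at least two edges of each. Therefore $v(\mathrm{IP})\ge2m\beta$.

Give each pixel of type $i$ the uniform distribution on $\{k_j:j\ne i\}$. The data cost is zero. There are $hm+h-1$ edges between different types, each with $\delta_e=1/(h-1)$. Thus

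$$
v(\mathrm{LP})\le\beta\,\frac{hm+h-1}{h-1}.
$$

Let $m\to\infty$. □

### 4.2 Two facts about excluded minors

For each $t\ge5$ there is a constant $C\ge1$ such that every graph in $\mathcal G_t$ has the following properties.

**(P1)** *Random partitions* [11, 9]. Given edge lengths $\ell_e\ge0$ and a number $\Delta>0$, there is a random partition of the nodes such that any two nodes in the same part are at distance at most $\Delta$ in the graph, and each edge $e$ joins different parts with probability at most $C\ell_e/\Delta$.

**(P2)** *Weak coloring numbers* [10]. Given a linear order of the nodes, call $Y$ *$r$-reachable* from $Z$ if $Y$ is the least node on some path from $Z$ to $Y$ with at most $r$ edges. For each integer $r\ge1$ there is an order in which at most $Cr^{t-1}$ nodes, including $Z$ itself, are $r$-reachable from any node $Z$.

### 4.3 The rounding procedure

We stop the Poisson rounding at a late time $T$. The pixels that remain uncovered are divided into groups to which Lemma 3.1 applies.

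A direct use of (P1) to form these groups would cost a factor of order $h$. The saving comes from the following observation. If one pixel has escaped coverage for a long time, a pixel with a noticeably different distribution has probably been covered many times. Property (P2) limits the number of places where this has to be checked.

Set

$$
\Delta=\frac1{48h},\qquad r=\left\lceil\frac{2C^2}{\Delta}\right\rceil,\qquad \omega=Cr^{t-1},\qquad
\lambda=3\ln\frac{4aC\omega}{\Delta},\qquad T=\frac\lambda\Delta. \tag{2}
$$

Then $T\le bh\ln(ah)$ for a constant $b\ge1$ depending only on $t$.

*Step 1.* Apply (P1) to $G$, with lengths $\delta_e$ and bound $\Delta$. Split each part into its connected components, which we call *pieces*. By the triangle inequality, $\delta(x_u,x_v)\le\Delta$ within a piece.

Contract the pieces to obtain a graph $H\in\mathcal G_t$, and order its nodes as in (P2). Choose a representative pixel in each piece $Z$, and denote its probability vector by $x_Z$.

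*Step 2.* Independently, run the Poisson process until time $T$. Each covered pixel receives the class of the first point covering it. Let $R$ be the set of uncovered pixels.

*Step 3.* Call a piece *open* if at most $2\lambda$ of these points cover its representative. Call $Z$ *good* if it is open and

$$
\delta(x_Y,x_Z)\le5\Delta\quad\text{for every open }Y\text{ that is $r$-reachable from }Z\text{ in }H .
$$

*Step 4.* Apply (P1) to the subgraph of $H$ induced by the good pieces, with unit lengths and bound $r$. Its parts are called *groups*. Each piece that is not good forms a group by itself.

*Step 5.* In each group, give the pixels of $R$ one common class, chosen by Lemma 3.1.

The first lemma shows that Step 5 is always possible.

**Lemma 4.3** *Two pixels in the same group satisfy $\delta(x_u,x_v)\le1/(4h)$.*

**Proof.** This is clear if they lie in the same piece. Otherwise their pieces $Z,Z'$ are joined by a path of good pieces with at most $r$ edges. The least piece $Y$ on this path is open and is $r$-reachable from both ends. Since $Z$ and $Z'$ are good, $\delta(x_Z,x_{Z'})\le10\Delta$. Hence $\delta(x_u,x_v)\le12\Delta=1/(4h)$. □

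**Lemma 4.4** *Fix the outcome of Step 1, and let $u$ belong to the piece $Z$. Then*

$$
\Pr(Z\text{ is not good}\mid u\in R)\le\omega e^{-\lambda/3}.
$$

**Proof.** Condition on $u\in R$. The points that do not cover $u$ still form a Poisson process. Thus the number $N_Y$ of points covering the representative of $Y$ by time $T$ is Poisson with mean $T\delta(x_u,x_Y)$.

For $Y=Z$ the mean is at most $\lambda$, and so

$$
\Pr(N_Z>2\lambda)\le4^{-\lambda}\,\mathbb E\,2^{N_Z}\le(e/4)^\lambda\le e^{-\lambda/3}.
$$

If $\delta(x_Y,x_Z)>5\Delta$, the mean of $N_Y$ is at least $4\lambda$, and so

$$
\Pr(N_Y\le2\lambda)\le4^{\lambda}\,\mathbb E\,2^{-N_Y}\le(4/e^2)^\lambda\le e^{-\lambda/3}.
$$

If $Z$ is not good, one of these events occurs for one of the at most $\omega$ pieces that are $r$-reachable from $Z$. □

**Proof of Theorem 4.2.** A pixel $v$ lies in $R$ with probability $e^{-T}$. It receives class $k$ in Step 2 with probability $(1-e^{-T})x_{v,k}$. By Lemma 3.1 and (2),

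$$
\mathbb E\,\theta_v(c_v)\le(1+2ah\,e^{-T})\,\theta_v\cdot x_v\le\tfrac32\,\theta_v\cdot x_v .
$$

An edge $e=[u,v]$ can be cut in only two ways.

In the first, the earliest point covering $u$ or $v$ arrives by time $T$ and covers just one of them. This has probability

$$
\int_0^T2\delta_e\,e^{-(1+\delta_e)\xi}\,d\xi\le2\delta_e(1-e^{-T}). \tag{3}
$$

In the second, both ends lie in $R$ and belong to different groups. They must then lie in different pieces, which has probability at most $C\delta_e/\Delta$. Fix such an outcome of Step 1. The two pieces are adjacent in $H$. Either one of them is not good, or both are good and Step 4 separates them.

Apply Lemma 4.4 to each end, and (P1) to Step 4. Given Step 1, the probability of the second way is at most

$$
e^{-T}\left(2\omega e^{-\lambda/3}+\frac Cr\right)\le e^{-T}\frac\Delta C .
$$

Its unconditional probability is therefore at most $e^{-T}\delta_e$. Adding (3) gives

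$$
\Pr(c_u\ne c_v)\le(2-e^{-T})\delta_e\le\bigl(2-(ah)^{-bh}\bigr)\delta_e . \qquad\square
$$

Rounding an optimal fractional labeling, with $t=5$ and $a=1$, completes the proof of Theorem 4.1.

## 5 Two special cases

### 5.1 Ordered classes

Call an instance *ordered* if every sublevel set of every $\theta_v$ is an interval of $\{1,\dots,\kappa\}$. This holds when $f(z|k)=g(z-\mu_k)$, where $g$ is a unimodal density and $\mu_1<\dots<\mu_\kappa$. The simulations in [6] are of this kind. Intervals have Helly number at most 2, so Theorem 4.2 gives the following.

**Corollary 5.1** *For every $t$ there is an $\varepsilon_t>0$ such that ordered instances on graphs in $\mathcal G_t$ have gap at most $2-\varepsilon_t$, for all edge weights and any number of classes.*

For comparison, consider multiband Gaussian observations with a common covariance and affinely independent means, and normalize each cost to have minimum zero. Every nonnegative cost vector with minimum zero then arises from some observation. The example in Section 4.1, with $L_i=K\setminus\{i\}$, shows that the gap on grids is at least $2-2/\kappa$.

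### 5.2 Least squares costs

Let $M=\{\mu_1,\dots,\mu_\kappa\}$ be a set of distinct points in a Euclidean space. A *least squares instance* over $M$ has costs

$$
\theta_v(k)=w_v\,|z_v-\mu_k|^2,\qquad w_v\ge0. \tag{4}
$$

Here no constant is subtracted from the costs.

**Corollary 5.2** *For every $t$ there is an $\varepsilon'_t>0$ such that least squares instances on graphs in $\mathcal G_t$ have gap at most $2-\varepsilon'_t$, for all sets of means in all dimensions.*

**Proof.** We verify the $(2,9)$-Helly property. Pixels with $w_v=0$ may be ignored. The other sublevel sets are intersections of $M$ with balls, say with centers $z_v$ and radii $\rho_v$. Suppose that any two of them meet.

Choose a mean $\mu_k$ in a ball of smallest radius $\rho$. Every other ball meets this ball, so $|z_v-\mu_k|\le\rho_v+2\rho\le3\rho_v$. Now apply Theorem 4.2. □

## 6 The gap on general image graphs

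Let $\gamma(M)$ be the gap of the least squares instances over $M$, on all graphs and with all weights $w_v$ and $\beta_e$. In this section we identify each class with its mean.

A *split tree* in $M$ is a complete binary tree of nonempty subsets of $M$. Each nonleaf set must contain its two children $A,A'$, and these must satisfy

$$
\operatorname{dist}(A,A')>2\max\{\operatorname{diam}A,\operatorname{diam}A'\}. \tag{5}
$$

The *splitting depth* $s(M)$ is the largest depth of a split tree. We write $\log^*$ for the iterated logarithm.

**Theorem 6.1** *There are an absolute constant $C_0$ and positive numbers $\varepsilon(s)$ such that the following hold in every dimension.*

*(i) If $s(M)\ge2$, then $\gamma(M)\ge2-C_0/\log^*s(M)$.*

*(ii) If $s(M)\le s$, then $\gamma(M)\le2-\varepsilon(s)$.*

Mutually equidistant means have splitting depth at most 1. Equally spaced means on a line have splitting depth at least $\lfloor\log_4\kappa\rfloor$, as one sees by repeatedly taking the first and last quarters.

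### 6.1 Large splitting depth

We turn a rounding into a rule for selecting a depth in the split tree, and then apply Ramsey's theorem. This use of homogeneous sets is adapted from the lower bound for private learning in [1]. The passage between points and depths is related to the treatment of the interior point problem in [4].

**Proof of Theorem 6.1(i).** Take a split tree of depth $s=s(M)$ and fix a class $k(A)$ in each of its sets. Let $q\ge2$ be an integer.

We introduce a pixel for every pair $(D,A)$, where $D$ is a $q$-subset of $\{1,\dots,s\}$ and $A$ is a set at depth $\max D$. Let $A_d$ be the ancestor of $A$ at depth $d$. The vector $x_v$ of this pixel is the distribution of $k(A_d)$ for a uniformly chosen $d\in D$. Its observation is $z_v=k(A_{\min D})$. With $w_v=1$,

$$
\theta_v\cdot x_v\le(\operatorname{diam}A_{\min D})^2. \tag{6}
$$

Join two pixels whenever $\delta(x_u,x_v)\le1/q$.

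Put $\gamma=\gamma(M)\le2$. There is a random labeling such that

$$
\mathbb E\,\theta_v(c_v)\le\gamma\,\theta_v\cdot x_v,\qquad \Pr(c_u\ne c_v)\le\gamma\delta_e \tag{7}
$$

for all pixels and edges. Otherwise Farkas' lemma would give nonnegative weights $w_v,\beta_e$ for which every labeling costs more than $\gamma$ times the cost of $\mathbf x$.

Independently, choose a uniformly random path $A_0\supset\dots\supset A_s$ from the root to a leaf. Let $c(D)$ be the class of the pixel $(D,A_{\max D})$.

Let $A^+$ be the set of means within distance $\operatorname{diam}A$ of $A$. These sets are nested along the path. By (5), they are disjoint for distinct sets at the same depth, and diameters at least double from child to parent. Define $\varphi(D)$ as the largest $d$ with $c(D)\in A_d^+$, or as $-1$ if there is none.

Put $\eta=(q+1)^{-3}$ and $g=\lceil\log_2(2/\eta)\rceil$. We claim that, for $1\le d\le s$,

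$$
\begin{aligned}
\Pr(\varphi(D)<d)&\le\eta&&\text{if }d\le\min D-g,\\
\Pr(\varphi(D)\ge d)&\le\eta&&\text{if }d\ge\max D+g.
\end{aligned} \tag{8}
$$

In the first event, the distance from $c(D)$ to the observation exceeds $2^g\operatorname{diam}A_{\min D}$. By (6), (7) and Markov's inequality, this has probability at most $2\cdot4^{-g}$. For the second event, condition on the labeling and on $A_{\max D}$. This fixes $c(D)$, while $A_d^+$ is uniformly distributed over at least $2^g$ disjoint sets. This proves (8).

Now consider the multiples of $g$ in $\{1,\dots,s\}$. Color each $(q+1)$-subset $S$ of them by the vector

$$
\bigl(\Pr(\varphi(S\setminus\{d\})\ge d)\bigr)_{d\in S},
$$

listed in increasing order of $d$, with entries rounded down to multiples of $\eta$. There are at most $(1+1/\eta)^{q+1}$ colors. If $s$ is large enough, Ramsey's theorem gives multiples of $g$

$$
a_0<d_0<b_0<a_1<d_1<b_1<\dots<a_q<d_q<b_q
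$$

all of whose $(q+1)$-subsets have the same color. The Erdős–Rado bound [8] for this Ramsey number is a tower of exponentials of height $O(q)$. Hence $\log^*s\ge C_1q$ suffices, for an absolute constant $C_1$.

Let $D_i=\{d_0,\dots,d_q\}\setminus\{d_i\}$. If $d_j<d_{j'}$ are consecutive elements of $D_i$, then $b_j$ and $a_{j'}$ have the same position relative to $D_i$. The common color gives

$$
\Pr\bigl(b_j\le\varphi(D_i)<a_{j'}\bigr)\le\eta .
$$

Together with (8), this shows that, except with probability $(q+1)\eta$,

$$
\varphi(D_i)\in\bigcup_{j\ne i}[a_j,b_j). \tag{9}
$$

With probability at least $q/(q+1)$, statement (9) holds for all $i$. No number lies in all these unions, so the classes $c(D_0),\dots,c(D_q)$ are then not all equal.

The corresponding pixels are pairwise adjacent. Consider the cycle that visits them in order. It has at least two cut edges whenever its labeling is nonconstant. By (7),

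$$
\frac{2q}{q+1}\le(q+1)\frac\gamma q .
$$

Thus $\gamma\ge2-4/q$. Take $q=\lfloor\log^*s/C_1\rfloor$. The cases with $q<2$ are covered by increasing $C_0$. □

### 6.2 Bounded splitting depth

We first organize the means in a tree of bounded height. The number of children of a node is not bounded.

**Lemma 6.2** *Let $s(M)\le s$. There is a tree of subsets of $M$, with root $M$ and height at most $2s+1$, with the following properties. Each set $Q$ has a center $o_Q\in Q$, and its children partition $Q\setminus\{o_Q\}$. If $k$ lies in a child $Q'$ of $Q$ and $k'\in Q\setminus Q'$, then*

$$
|k-o_Q|\le C_s|k-k'|,
$$

*where $C_s$ depends only on $s$.*

**Proof.** Call a set *$\rho$-connected* if any two of its points are joined within the set by steps of length at most $\rho$. We show by induction that a $\rho$-connected set of diameter at least $9^j\rho$ has splitting depth at least $j$.

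This is clear for $j=0$. For $j\ge1$, choose two points at distance at least $9^j\rho$. From each, grow a $\rho$-connected subset one point at a time, until its diameter first reaches $9^{j-1}\rho$. Both diameters are then at most $2\cdot9^{j-1}\rho$, and the subsets are at distance at least $5\cdot9^{j-1}\rho$. They satisfy (5), which completes the induction.

Put $B=2\cdot9^{s+1}$. The *clusters* at level $i$ are the $B^i$-connected components of $M$. By the preceding argument, their diameters are at most $B^{i+1}/2$. Distinct clusters at level $i$ are at distance greater than $B^i$. We use a finite range of levels, from singletons up to $M$.

Give the bottom clusters rank 0. The rank of any other cluster is the largest rank among its subclusters at the next lower level, increased by one if this largest rank occurs at least twice. This is the Strahler number of the hierarchy.

A cluster of rank at least $2j$, where $j\ge1$, contains two clusters of rank at least $2j-1$ at a common level. Each of these contains a cluster of rank at least $2j-2$ one level lower, and these last two clusters satisfy (5). By induction, rank at least $2j$ implies splitting depth at least $j$. Hence $M$ has rank at most $2s+1$.

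Starting from a cluster $Q$, repeatedly descend to a subcluster of largest rank, ending in a singleton $\{o_Q\}$. Let the children of $Q$ be the clusters that branch off this path. They partition $Q\setminus\{o_Q\}$ and have smaller rank than $Q$. Apply this construction recursively, starting from $M$.

Finally, let $Q'$ be a child at level $i$. It lies with $o_Q$ in a cluster at level $i+1$. Thus $|k-o_Q|\le B^{i+2}$ and $|k-k'|>B^i$, and we may take $C_s=B^2$. □

**Proof of Theorem 6.1(ii).** Use the tree of Lemma 6.2, and put $p=2s+1$. Let $0<\tau<1$ be a small number, to be chosen below. For a probability vector $x$, define

$$
g_Q(x)=(x(Q)-\tau)^+-\sum_{Q'\text{ child of }Q}(x(Q')-\tau)^+ .
$$

These numbers are nonnegative and sum to $1-\tau$. Call $Q$ *heavy* if $x(Q)>\tau$. Only heavy sets can have $g_Q>0$. We establish three further properties.

*Continuity.* The map $g$ is piecewise linear on the nonnegative orthant. The heavy sets containing a class $k$ form a path from the root, possibly empty. Increasing $x_k$ raises $g_Q$ at unit rate for the last set on this path and leaves the other coordinates unchanged. Therefore

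$$
\|g(x)-g(x')\|_1\le\|x-x'\|_1. \tag{10}
$$

*Data cost.* Fix an observation $z$, and let $k$ be a point of $Q$ nearest to $z$. If $k$ lies in a child $Q'$, then $g_Q\le x(Q\setminus Q')$. Moreover, Lemma 6.2 gives $|z-o_Q|\le(1+2C_s)|z-k'|$ for every $k'\in Q\setminus Q'$. If $k=o_Q$, the same inequality holds for all $k'\in Q$, and $g_Q\le x(Q)$. Each class lies in at most $p+1$ sets. With $\Gamma=(p+1)(1+2C_s)^2$, it follows that

$$
\sum_Qg_Q\,|z-o_Q|^2\le\Gamma\sum_kx_k|z-k|^2. \tag{11}
$$

*Concentration.* For sufficiently small $\tau$, depending only on $p$,

$$
\sum_Qg_Q^2>16\tau\qquad\text{for every }x. \tag{12}
$$

Suppose that (12) fails. Let $n_j$ be the number of heavy sets at depth at most $j$. By the Cauchy–Schwarz inequality, their total $g$-value is at most $4\sqrt{\tau n_j}$. By telescoping, it is at least $\tau(n_{j+1}-n_j-1)$. Hence

$$
\tau n_0=\tau,\qquad \tau n_{j+1}\le\tau n_j+\tau+4\sqrt{\tau n_j}.
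$$

This bounds $\tau n_p$ by a function of $\tau$ and $p$ that tends to zero with $\tau$. For small $\tau$ it contradicts $1-\tau\le4\sqrt{\tau n_p}$. Fix such a $\tau$.

We now round with exponential clocks, as in [3], but with rates

$$
y_Q=g_Q+g_Q^2/4 .
$$

By (12), their sum $Y$ lies in $[1+3\tau,5/4]$. Take independent standard exponential variables $\xi_Q$, shared by all pixels. Each pixel computes its own rates and receives the center of the set minimizing $\xi_Q/y_Q$. The set $Q$ wins with probability $y_Q/Y\le2g_Q$. By (11), the expected data cost is at most $2\Gamma\,\theta_v\cdot x_v$.

If a single rate $y_Q$ increases, the winner can change only to $Q$. The probability of a change is therefore the increase in $y_Q/Y$, whose derivative with respect to $y_Q$ is $(1-y_Q/Y)/Y$. Parametrize the segment from $x_u$ to $x_v$ by $[0,1]$. Subdivide it, change one rate at a time, and pass to the limit. This gives

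$$
\Pr(c_u\ne c_v)\le\int_0^1\frac1Y\sum_Q\Bigl(1+\frac{g_Q}2\Bigr)\Bigl(1-\frac{y_Q}Y\Bigr)|\dot g_Q| .
$$

Since $y_Q/Y\ge4g_Q/5$, the product of the two brackets is at most 1. By (10), the integral is at most $2\delta_e/(1+3\tau)$.

Use this rounding with probability $1/(4\Gamma)$, and the rounding (1) otherwise. The resulting factor is at most $3/2$ on the data term, and at most

$$
2-\frac{3\tau}{2\Gamma(1+3\tau)}
$$

on the neighbor term. Both $\tau$ and $\Gamma$ depend only on $s$. □

### 6.3 Consequences for ordered classes

**Corollary 6.3** *Let $\mathcal G$ be a family of graphs. The ordered instances on $\mathcal G$, with arbitrary edge weights and any number of classes, have gap less than 2 if and only if $\mathcal G\subseteq\mathcal G_t$ for some $t$.*

**Proof.** One direction is Corollary 5.1. For the other, suppose that every graph is a minor of some member of $\mathcal G$. Least squares instances with equally spaced means on a line are ordered, and their gap tends to 2 by Theorem 6.1(i).

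Represent such an instance as a minor of a graph in $\mathcal G$. Put each data cost on one node of its branch set, and each edge weight on one corresponding edge. Give very large weights to the edges within the branch sets, and set all other costs and weights to zero. The integer optimum is unchanged and the LP optimum does not increase. □

Three-dimensional grids, and two-dimensional grids with both diagonals, contain all complete minors. With edge weights allowed, the gap for ordered classes is thus exactly 2 on both families. On four-neighbor grids it is smaller than 2.

**Remark.** Ene, Vondrák and Wu [7], extending [15], prove the following under the Unique Games Conjecture. A minimization problem built from a fixed set of nonnegative cost functions that includes $I(k\ne k')$ is NP-hard to approximate within any factor below the gap of its basic relaxation. Here that relaxation is (LP). Under the conjecture, a proof of which is announced in [16], Theorem 6.1(i) therefore makes weighted least squares segmentation on general graphs NP-hard to approximate within $2-\varepsilon$. This holds for every $\varepsilon>0$, with scalar observations and sufficiently many equally spaced gray levels.

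## 7 Concluding remarks

On planar graphs, the property of ordered classes that improves the worst case of the relaxation is the Helly property of intervals. Theorem 4.1 shows that a bounded Helly number is also necessary, among restrictions stated in terms of sublevel sets. Its lower bound chooses the numerical costs freely. A particular cost formula may do better than its sublevel sets suggest, as Corollary 5.2 illustrates.

These are worst-case results, and the improvement on 2 given by (2) is far too small to matter in computations. They do not explain the exact optimality observed in [6]. It would be interesting to find the true planar gap for ordered classes, and to decide whether $h^{-O(h)}$ in Theorem 4.1 can be replaced by an inverse polynomial in $h$. A characterization on general graphs for costs other than least squares also remains open.
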